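# Secant matrices in the nonmonotone adaptive trust region method: convergence beyond linear growth and sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Wang proved global convergence of their nonmonotone adaptive trust region method for functions that are bounded below and have a Lipschitz gradient, assuming bounded model matrices $B_k$. We keep the method, including its exact subproblem solutions, and weaken this assumption. We require that the $B_k$ be bounded below, that $B_{k+1}$ be bounded along the preceding step, as the secant equation ensures, and that a certain series diverge. When the radius is computed from the steepest descent direction, $\sum_k(1+\|B_k\|)^{-3/5}=\infty$ suffices. This condition is sharp, so the critical growth is $k^{5/3}$ instead of Powell's linear growth.

For the same direction we determine the worst-case number of iterations needed to reach gradient norm $\varepsilon$, provided that nonmonotone steps are allowed only where the model curvature along that direction is bounded away from zero. It is $\Theta(\varepsilon^{-10/(5-3\alpha)})$ if $\|B_k\|=O(k^\alpha)$ with $0\le\alpha<5/3$. With gradient differences shifted to give positive curvature, it is $\Theta(\varepsilon^{-3})$ for BFGS and $\exp\Theta(\varepsilon^{-2})$ for DFP.

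## 1. Introduction

We study the problem
$$\min f(x),\qquad x\in\mathbb R^n, \tag{1}$$
with $f$ continuously differentiable. For iterates $x_k$ we write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $p_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Norms are Euclidean or spectral. A trust region method obtains $p_k$ by minimizing a quadratic model, with a symmetric matrix $B_k$, over a ball.

**Adaptive radius.** Shi and Guo [14] compute the radius afresh at every iterate from a descent direction $d_k$. They divide the slope
$$\tau_k=-g_k^Td_k/\|d_k\|>0 \tag{2}$$
by the model curvature along $d_k$. Shi and Wang [15] combined this radius with the nonmonotone test of Grippo, Lampariello and Lucidi [5]. Their method is Algorithm 2.1 below, and later variants include [6, 18]. Their main theorem is the following.

**Theorem 1.1** ([15, Theorem 3.1]). *Let $f$ be bounded below, with a Lipschitz gradient on an open convex set containing the initial level set. If $\sup_k\|B_k\|<\infty$, then every infinite run of Algorithm 2.1 satisfies $\liminf_k\tau_k=0$.*

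The algorithm in [15] generates $B_k$ by formulas such as BFGS and DFP, which provide no such bound.

**Unbounded matrices.** For other radius rules, the standard substitute for boundedness is Powell's condition [12]
$$\sum_k\Big(1+\max_{j\le k}\|B_j\|\Big)^{-1}=\infty. \tag{3}$$
It has been extended to broad classes of methods [4, 13], and convergence can fail without it [17]. If $\|B_k\|=O(k^\alpha)$, the known sharp complexity is $O(\varepsilon^{-2/(1-\alpha)})$ for $\alpha<1$ and $\exp O(\varepsilon^{-2})$ for $\alpha=1$; see [3] and the earlier work [7]. These analyses use only the norm of $B_k$, and they allow inexact steps.

**Quasi-Newton updates.** BFGS matrices grow at most linearly on smooth convex functions [11]. DFP is harder. It is excluded from the line search theory of [1], and it can fail with Wolfe line searches on uniformly convex functions [9]. Yuan [19] proved its convergence under additional conditions on the iterates, such as summable steps.

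In this paper we use the secant equation $B_{k+1}p_k=y_k$ to go beyond (3). We keep the assumptions of Theorem 1.1 on $f$, and suppose that $B_k\succeq-\kappa I$ and $\|B_{k+1}p_k\|\le\kappa\|p_k\|$ for some $\kappa$. Bounded matrices and positive semidefinite secant matrices both qualify. We prove three kinds of results.

First, for arbitrary descent directions, $\liminf_k\tau_k=0$ whenever
$$\sum_k\omega_k=\infty,\qquad \omega_k=\frac{1+\|B_kp_k\|/\|p_k\|}{1+\|B_k\|}. \tag{4}$$
This contains Theorem 1.1, and (3) implies (4). Moreover, (4) holds automatically for the convex Broyden class, including DFP, if $f$ is uniformly convex or $y_k$ is shifted as in (10).

Second, for $d_k=-g_k$, the variant called TRS in [15], $\liminf_k\|g_k\|=0$ whenever
$$\sum_k(1+\|B_k\|)^{-3/5}=\infty. \tag{5}$$
Among nondecreasing bounds on $\|B_k\|$, this condition is also necessary for a convergence guarantee.

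Third, for $d_k=-g_k$ and under condition (A4) below, we obtain the following worst-case iteration counts for reaching $\|g_k\|\le\varepsilon$.

| Matrices | Iterations |
|---|---|
| norm $O(k^\alpha)$, $0\le\alpha<5/3$ | $\Theta(\varepsilon^{-10/(5-3\alpha)})$ |
| norm $O(k)$ | $\Theta(\varepsilon^{-5})$ |
| norm $O(k^{5/3})$ | $\exp\Theta(\varepsilon^{-2})$ |
| BFGS with the shift (10) | $\Theta(\varepsilon^{-3})$ |
| DFP with the shift (10) | $\exp\Theta(\varepsilon^{-2})$ |

Section 2 states the method and the assumptions. Sections 3 and 4 prove global convergence and the upper bounds. Section 5 gives the matching examples, and Section 6 contains final remarks.

## 2. The adaptive trust region method

We make the same assumptions on $f$ as in Theorem 1.1.

**(A1)** $f$ is continuously differentiable on $\mathbb R^n$, and $f_{\inf}=\inf f>-\infty$.

**(A2)** $\nabla f$ is $L$-Lipschitz on an open convex set $\Omega$ containing $L_0=\{x:f(x)\le f_0\}$.

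**Algorithm 2.1** ([15]).

*Step 0.* Fix $\mu,\rho\in(0,1)$, an integer $M\ge0$, a point $x_0$ and a symmetric matrix $B_0$. Set $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise pick an integer $m(k)$, with $m(0)=0$ and $0\le m(k)\le\min\{m(k-1)+1,M\}$. Put $F_k=\max_{0\le j\le m(k)}f_{k-j}$.

*Step 2.* Pick a descent direction $d_k$. Put $q_k=d_k^TB_kd_k/\|d_k\|^2+i_k$, where $i_k$ is the least nonnegative integer making $q_k>0$.

*Step 3.* For $\Delta=\rho^j\tau_k/q_k$, $j=0,1,\dots$, compute a global solution $p$ of
$$\min\{\psi_k(p)=g_k^Tp+\tfrac12p^TB_kp:\ \|p\|\le\Delta\} \tag{6}$$
until
$$F_k-f(x_k+p)\ge-\mu\psi_k(p). \tag{7}$$
Denote the accepted pair by $(\Delta_k,p_k)$.

*Step 4.* Put $x_{k+1}=x_k+p_k$, pick a symmetric $B_{k+1}$, increase $k$ and return to Step 1.

Our assumption on the matrices is:

**(A3)** There is $\kappa\ge1$ such that $B_k\succeq-\kappa I$ and $\|B_{k+1}p_k\|\le\kappa\|p_k\|$ for all $k$.

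For full limits and rates we also use:

**(A4)** There is $q_{\min}>0$ such that, for each $k$, either $m(k)=0$ or $q_k\ge q_{\min}$.

Condition (A4) holds if $M=0$, and under the lower curvature bound of [15, Theorem 3.2]. It can always be enforced by the choice of $m(k)$.

The main source of matrices satisfying (A3) is the convex Broyden class. Here $B_0\succ0$ and, omitting the index $k$ on the right,
$$B_{k+1}=(1-\phi)\Big(B-\frac{Bpp^TB}{p^TBp}\Big)+\phi\,P^TBP+\frac{vv^T}{v^Tp},\qquad P=I-\frac{pv^T}{v^Tp}, \tag{8}$$
with $\phi_k\in[0,1]$. BFGS is $\phi_k=0$ and DFP is $\phi_k=1$. We require $v_k^Tp_k>0$ and, for some $\kappa\ge1$,
$$\|v_k\|^2\le\kappa\,v_k^Tp_k,\qquad\text{and also}\quad\|v_k\|\|p_k\|\le\kappa\,v_k^Tp_k\ \text{ if }\phi_k>0. \tag{9}$$
Then $B_k\succ0$ and $B_{k+1}p_k=v_k$, so (A3) holds.

Under (A2), the unmodified choice $v_k=y_k$ satisfies (9) if $f$ is uniformly convex. For general $f$ one can use a shift of the kind introduced by Li and Fukushima [8]:
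$$v_k=y_k+\max\{0,\,1-y_k^Tp_k/\|p_k\|^2\}\,p_k. \tag{10}$$
It gives $v_k^Tp_k\ge\|p_k\|^2$ and $\|v_k\|\le(2L+1)\|p_k\|$, hence (9).

Throughout we write
$$h_k=\|p_k\|,\qquad z_k=\|B_kp_k\|,\qquad\sigma_k=z_k/h_k,\qquad\beta_k=1+\|B_k\|,\qquad\zeta=\frac{\rho(1-\mu)}{L+\kappa}.$$
Thus $\omega_k=(1+\sigma_k)/\beta_k\le1$ and $\kappa\zeta<1$. By the optimality conditions for (6) (see [10]), there is $\lambda_k\ge0$ with
$$(B_k+\lambda_kI)p_k=-g_k,\qquad B_k+\lambda_kI\succeq0,\qquad\lambda_k(\Delta_k-h_k)=0. \tag{11}$$

**Lemma 2.1.** *Under (A1)–(A3), the algorithm is well defined, $F_k$ is nonincreasing, $x_k\in L_0$, and*
$$F_k-f_{k+1}\ge\tfrac12\mu\tau_kh_k, \tag{12}$$
$$\Delta_k\ge\tau_k\min\{1/q_k,\zeta\},\qquad\beta_kh_k\ge\zeta\tau_k, \tag{13}$$
$$-g_k^Tp_k\ge\max\{0,\tfrac12(\tau_k-\kappa h_k)h_k\},\qquad\lambda_kh_k\le\|g_k\|+\kappa h_k. \tag{14}$$

**Proof.** Suppose $F_k\le f_0$, and let $p$ solve (6) with $\Delta\le\tau_k/q_k$. Comparison with $\Delta d_k/\|d_k\|$ gives $-\psi_k(p)\ge\tau_k\Delta/2$. By (A3), $g_k^Tp\le\psi_k(p)+\kappa\|p\|^2/2$.

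If also $\Delta\le(1-\mu)\tau_k/(L+\kappa)$, these inequalities give $g_k^Tp+L\Delta^2/2\le\mu\psi_k(p)$. Hence, for $s\in[0,1]$,
$$f(x_k+sp)\le f_k+s\mu\psi_k(p)\le f_k$$
as long as the segment stays in $\Omega$. By continuity, a first exit point would lie in $L_0\subset\Omega$, so there is none. Thus (7) holds, Step 3 terminates, and the first bound in (13) follows.

Inequality (12) is now immediate. It implies $F_{k+1}\le\max\{F_k,f_{k+1}\}=F_k$, which continues the induction.

If $h_k=\Delta_k$, the second bound in (13) follows from $q_k\le\beta_k$. Otherwise $\lambda_k=0$, and $\tau_k\le\|g_k\|\le\beta_kh_k$. Finally, (14) follows from the first paragraph and from $-g_k^Tp_k=p_k^T(B_k+\lambda_kI)p_k\ge0$. □

## 3. Global convergence

In this section (A1)–(A3) hold and the run is infinite. The letter $C$ denotes positive constants depending only on $L,\kappa,\mu,\rho$. We put $\varepsilon_N=\min_{k<N}\tau_k$.

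By (11), $z_k=\|g_k+\lambda_kp_k\|$ bounds the distance from $g_k$ to the line spanned by $p_k$. The first lemma shows that (A3) makes this quantity contract, up to errors of the order of the step lengths.

**Lemma 3.1.** *Put $\eta_k=\min\{1,\lambda_k/(2\kappa\beta_k)\}$ if $\lambda_k\ge4\kappa$, and $\eta_k=0$ otherwise. For $k\ge1$,*
$$(1+\eta_k)z_k\le z_{k-1}+Lh_{k-1}+9\kappa h_k, \tag{15}$$
$$\lambda_kh_k\ge\tfrac12\tau_{k-1}-(L+\kappa)(h_{k-1}+h_k). \tag{16}$$

**Proof.** Let $w=p_{k-1}/h_{k-1}$, so that $\|B_kw\|\le\kappa$. Write $g_k=r-\gamma w$ with $r\perp w$. Then
$$\|r\|\le\|g_k+\lambda_{k-1}p_{k-1}\|\le z_{k-1}+Lh_{k-1}.$$
By (11), $\gamma=(B_kw)^Tp_k+\lambda_kw^Tp_k$, and so $|\gamma|\le(\lambda_k+\kappa)h_k$. By (14) and (A2), $\gamma\ge\tau_{k-1}/2-(L+\kappa)h_{k-1}$. This proves (16).

If $\lambda_k<4\kappa$, then
$$z_k\le\|r\|+|\gamma|+\lambda_kh_k\le\|r\|+9\kappa h_k,$$
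which gives (15). If $\lambda_k\ge4\kappa$, then $B_k+\lambda_kI$ is invertible and
$$B_kp_k=\gamma(B_k+\lambda_kI)^{-1}B_kw-B_k(B_k+\lambda_kI)^{-1}r.$$
The first term has norm at most $\kappa h_k(\lambda_k+\kappa)/(\lambda_k-\kappa)\le2\kappa h_k$. Since the spectrum of $B_k$ lies in $[-\kappa,\beta_k]$,
$$\|B_k(B_k+\lambda_kI)^{-1}\|\le\max\Big\{\frac{\beta_k}{\beta_k+\lambda_k},\frac{\kappa}{\lambda_k-\kappa}\Big\}\le\frac{2\kappa\beta_k}{2\kappa\beta_k+\lambda_k}\le\frac1{1+\eta_k}.$$
Hence $(1+\eta_k)z_k\le\|r\|+4\kappa h_k$, and (15) follows again. □

**Lemma 3.2.** *For every $N\ge1$,*
$$\varepsilon_N^2\sum_{k<N}\omega_k\le C\Big(\|g_0\|^2+\sum_{k<N}\tau_kh_k\Big). \tag{17}$$

**Proof.** Write $\varepsilon=\varepsilon_N$. We claim that
$$\varepsilon\omega_k\le C(\eta_kz_k+h_{k-1}+h_k),\qquad1\le k<N.$$
Since $\omega_k\le1$, this is clear if $h_{k-1}+h_k\ge\varepsilon/(16(L+\kappa))$. Otherwise (16) gives $\lambda_kh_k\ge\varepsilon/4$, and therefore $\lambda_k\ge4\kappa$. With (13) we obtain
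$$\eta_k\beta_kh_k=\min\Big\{\beta_kh_k,\frac{\lambda_kh_k}{2\kappa}\Big\}\ge\varepsilon\min\Big\{\zeta,\frac1{8\kappa}\Big\}.$$
Consequently
$$\varepsilon\omega_k=\frac{\varepsilon}{\beta_k}+\frac{\varepsilon z_k}{\beta_kh_k}\le\frac{h_k}{\zeta}+C\eta_kz_k,$$
as claimed.

Summing (15) gives
$$\sum_{1\le k<N}\eta_kz_k\le z_0+(L+9\kappa)\sum_{k<N}h_k.$$
Also $z_0\le2\|g_0\|+\kappa h_0$ by (14), and $\varepsilon\omega_0\le\|g_0\|$. Therefore
$$\varepsilon\sum_{k<N}\omega_k\le C\Big(\|g_0\|+\sum_{k<N}h_k\Big).$$
Multiply by $\varepsilon$, and use $\varepsilon\le\tau_k$ and $\varepsilon\le\|g_0\|$. □

The next lemma is a quantitative form of the window argument in [5].

**Lemma 3.3.** *If $\inf_k\tau_k>0$, then $\sum_k\tau_kh_k<\infty$. If (A4) holds, then*
$$\sum_k\tau_kh_k\le\frac{2(M+1)}{\mu}\Big(1+\frac{L}{\mu q_{\min}}\Big)^M(f_0-f_{\inf}). \tag{18}$$

**Proof.** Put $D_k=F_k-f_{k+1}$. By (12), (14) and (A2),
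$$f_{k+1}-f_k\le\tfrac12Lh_k^2\le\frac{Lh_k}{\mu\tau_k}D_k.$$
In both cases there is $K\ge0$ with $f_{k+1}-f_k\le KD_k$ for all $k$. In the first case, (12) shows that $h_k/\tau_k\le2(f_0-f_{\inf})/(\mu\tau_k^2)$ is bounded. Under (A4), either $f_{k+1}\le f_k$ or $h_k/\tau_k\le1/q_{\min}$, so we may take $K=L/(\mu q_{\min})$.

Fix $k$, and put $U_j=F_k-f_j$ for $j>k$. Since $F_j\le F_k$, we have $D_j\le U_{j+1}$. Hence
$$U_j\le U_{j+1}+KD_j\le(1+K)U_{j+1}.$$
As $U_{k+1}=D_k$, it follows that $U_j\ge(1+K)^{-M}D_k$ for $k+1\le j\le k+M+1$. The value $F_{k+M+1}$ equals $f_j$ for one of these $j$. Thus
$$D_k\le(1+K)^M(F_k-F_{k+M+1}).$$
Sum over $k$ and apply (12). □

For the steepest descent direction, a small value of $\omega_k$ forces a step much longer than (13) guarantees.

**Lemma 3.4.** *Let $d_k=-g_k$ for all $k$, and put $t_k=h_k/\|g_k\|$. Then*
$$t_k\ge\min\Big\{\zeta,\ \frac1{8\beta_k\omega_k^{2/3}}\Big\}, \tag{19}$$
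*and (17) remains true with $\omega_k$ replaced by $\beta_k^{-3/5}$.*

**Proof.** We omit the index $k$ and suppose $t<\zeta$. If $h<\Delta$, then $\lambda=0$ and $\sigma t=1$. This gives (19), because $\sigma\le\beta\omega\le\beta\omega^{2/3}$.

If $h=\Delta$, then (13) gives $t=1/q$. Thus $q>1$, which forces $i_k=0$ and $q=g^TBg/\|g\|^2$. From $g=-\lambda p-Bp$ we get
$$g^TBg\le\lambda^2hz+2\lambda z^2+\beta z^2.$$
By (14) and $\kappa\zeta<1$, we have $\lambda h\le2\|g\|$. Multiplying by $t/\|g\|^2$ therefore yields
$$1\le4\sigma t+4(\sigma t)^2+\beta\sigma^2t^3.$$
So either $\sigma t\ge1/8$ or $\beta^3\omega^2t^3\ge\beta\sigma^2t^3\ge7/16$. Each alternative implies (19).

By (19), either $\beta^{-3/5}\le1\le t/\zeta$, or
$$\beta^{-3/5}\le(8t)^{3/5}\omega^{2/5}\le4(t+\omega).$$
Since $\varepsilon_N^2t_k\le\tau_kh_k$ for $k<N$, the last assertion follows from Lemma 3.2. □

We can now prove the main theorem.

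**Theorem 3.1.** *Assume (A1)–(A3), and let Algorithm 2.1, with any $M\ge0$, generate an infinite sequence.*

*(a) For arbitrary descent directions, (4) implies $\liminf_k\tau_k=0$.*

*(b) If $d_k=-g_k$ for all $k$, then (5) implies $\liminf_k\|g_k\|=0$.*

**Proof.** If the conclusion fails, then $\inf_k\tau_k>0$, since every $\tau_k$ is positive. By Lemma 3.3, the right side of (17) is bounded in $N$. Lemma 3.2 then contradicts (4), and Lemma 3.4 contradicts (5). □

Bounded matrices satisfy (A3) and (4), so part (a) contains Theorem 1.1. For the updates (8), no hypothesis on the size of $B_k$ is needed.

**Corollary 3.1.** *Assume (A1) and (A2), and let $B_k$ be generated by (8)–(9). Then*
$$\sum_{k<N}\omega_k\ge\frac1{3\kappa^2}\log\Big(1+\frac{3\kappa^2N}{\beta_0}\Big). \tag{20}$$
*Consequently $\liminf_k\tau_k=0$ for arbitrary descent directions.*

**Proof.** The matrix $B-Bpp^TB/p^TBp$ lies between $0$ and $B$. If $\phi>0$, expanding $P^TBP$ and using (9) gives $\|P^TBP\|\le\|B\|+(2\kappa+\kappa^2)\sigma$. The last term of (8) has norm at most $\kappa$. With $K=3\kappa^2$ we obtain
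$$\beta_{k+1}\le\beta_k+K(1+\sigma_k)=\beta_k(1+K\omega_k).$$
Put $E_k=\exp(K\sum_{j<k}\omega_j)$. Then $\beta_k\le\beta_0E_k$. Since $\omega_k\ge1/\beta_k$,
$$E_{k+1}\ge E_k(1+K\omega_k)\ge E_k+K/\beta_0.$$
This proves (20), and Theorem 3.1(a) applies. □

With (A4) and an angle condition, the whole gradient sequence converges to zero.

**Theorem 3.2.** *In either part of Theorem 3.1, or in Corollary 3.1, assume also (A4) and $\tau_k\ge\tau\|g_k\|$ for a constant $\tau>0$. Then $\|g_k\|\to0$.*

**Proof.** We have $\liminf_k\|g_k\|=0$, and $\sum_k\|g_k\|h_k<\infty$ by (18). Since $\|g_{l+1}\|^2\ge\|g_l\|^2-2L\|g_l\|h_l$,
$$\|g_k\|^2\le\|g_j\|^2+2L\sum_{l\ge k}\|g_l\|h_l\qquad(j>k).$$
Let $j\to\infty$ along a subsequence with $g_j\to0$, and then let $k\to\infty$. □

In particular, under (A4) and the angle condition, the method with unmodified DFP updates converges to the minimizer of every uniformly convex function with a Lipschitz gradient.

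## 4. Convergence rate

We now assume (A1)–(A4). Constants may also depend on $M$, $q_{\min}$, and upper bounds for $\|g_0\|$ and $f_0-f_{\inf}$. For the updates (8) they may depend on $\operatorname{tr}B_0$ as well.

The bounds below also hold up to termination for finite runs. Indeed, Lemma 3.3 remains valid if such a run is continued with null steps and $m(k)=0$. We count iterations, that is, gradient evaluations. By (13), each iteration with $q_k\ge q_{\min}$ solves a bounded number of subproblems.

### 4.1. General matrices

**Theorem 4.1.** *Under (A1)–(A4),*
$$\min_{k<N}\tau_k^2\le C\Big/\sum_{k<N}\omega_k.$$
*If $d_k=-g_k$ for all $k$, then also*
$$\min_{k<N}\|g_k\|^2\le C\Big/\sum_{k<N}(1+\|B_k\|)^{-3/5}.$$
*In the latter case, if $\|B_k\|=O(k^\alpha)$, an iterate with $\|g_k\|\le\varepsilon$ is reached within $O(\varepsilon^{-10/(5-3\alpha)})$ iterations for $0\le\alpha<5/3$, and within $\exp O(\varepsilon^{-2})$ iterations for $\alpha=5/3$.*

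**Proof.** Insert (18) into Lemmas 3.2 and 3.4. Under the growth bound, the last sum is at least a constant times $N^{1-3\alpha/5}$ or $\log N$, respectively. □

### 4.2. Quasi-Newton matrices

**Theorem 4.2.** *Assume (A1), (A2) and (A4), and let $B_k$ be generated by (8)–(9).*

*(a) For arbitrary $\phi_k\in[0,1]$ and descent directions, $\min_{k<N}\tau_k^2\le C/\log(N+1)$.*

*(b) For BFGS with $d_k=-g_k$, $\min_{k<N}\|g_k\|\le CN^{-1/3}$.*

**Proof.** Part (a) follows from Theorem 4.1 and (20).

For (b) we use Powell's trace argument [11]. Since $\|Bp\|^2/p^TBp\ge\sigma$,
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-\sigma_k+\kappa.$$
Hence $\beta_k\le CN$ for $k<N$, and $\sum_{k<N}\sigma_k\le CN$. At least half of the indices $k<N$ therefore satisfy $\sigma_k\le2C$. For these indices,
$$\beta_k\omega_k^{2/3}=\beta_k^{1/3}(1+\sigma_k)^{2/3}=O(N^{1/3}).$$
By (19), $\sum_{k<N}t_k$ is at least a constant times $N^{2/3}$. The result follows because $\sum_k\|g_k\|^2t_k=\sum_k\tau_kh_k$ is bounded by (18). □

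## 5. Worst-case examples

In this section $n=2$ and $d_k=-g_k$. The parameters $\mu,\rho,M$ and $m(k)$ are arbitrary. Let $\mathcal F(A)$ be the class of $f\in C^1(\mathbb R^2)$ for which $|f|$, $\|\nabla f\|$ and the Lipschitz constant of $\nabla f$ are at most $A$. As in [2], we prescribe the iterates first and then interpolate.

### 5.1. A planar construction

Fix $\varepsilon\in(0,1]$. A *state* consists of an orthonormal basis $(w,u)$, a small angle $\theta>0$, the vector
$$g=-\varepsilon(\cos\theta\,w+\sin\theta\,u),$$
and a matrix $B\succ0$ with entries $a=w^TBw$, $c=w^TBu$ and $b=u^TBu$. Put $t=\varepsilon^2/g^TBg$, so that the first trial radius is $\varepsilon t$. The constants in $O(\cdot)$ are absolute, and the initial angle $\theta_0$ will be a sufficiently small absolute constant.

**Lemma 5.1.** *If $|a|,|c|\le5$ and $t\le2\theta$, then the first trial step is $p=\varepsilon t\,w_+$, where $w_+=\cos\delta\,w+\sin\delta\,u$ and*
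$$bt\theta^2=1+O(\theta),\qquad\delta=\theta^2(\theta-ct)+O(\theta^4). \tag{21}$$
*With $u'=-\sin\delta\,w+\cos\delta\,u$,*
$$a':=w_+^TBw_+=a+O(\theta^3+b\theta^6),\qquad c':=u'^TBw_+=\sin(\theta-\delta)/t. \tag{22}$$

**Proof.** The first estimate follows from $1/t=b\sin^2\theta+O(1)$. Write $p=\varepsilon t\xi$, where $\|\xi\|\le1$, and put $\nu=\lambda t$. In the basis $(w,u)$, the optimality condition reads
$$(tB+\nu I)\xi=(\cos\theta,\sin\theta)^T.$$
The first row gives $\nu\xi_1=1+O(\theta)$. Hence $\nu>0$, $\|\xi\|=1$, and $\nu\le\xi^T(tB+\nu I)\xi\le1$. It follows that $\xi_1=1+O(\theta)$. The second row now gives
$$(tb+\nu)\sin\delta=\theta-ct+O(\theta^2),$$
which proves (21). The formula for $a'$ follows from $\delta=O(\theta^3)$, and that for $c'$ from $Bp=-g-\lambda p$. □

The next state has first basis vector $w_+$. We choose its angle $\theta_+$, and take either $u_+=u'$ (an *ordinary step*) or $u_+=-u'$ (a *reversal*). Then
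$$\frac{g_+-g}{\|p\|}=\frac{\cos(\theta-\delta)-\cos\theta_+}{t}\,w_++\frac{\pm\sin(\theta-\delta)-\sin\theta_+}{t}\,u_+, \tag{23}$$
with the minus sign at a reversal.

Let $\Phi$ be the polar angle of $w$, and let $s=\pm1$ be the orientation of $(w,u)$. Then $\Phi_+=\Phi+s\delta$, and $s$ changes sign exactly at reversals. We start from $x_0=0$, $\Phi_0=0$, $s_0=1$, and put $T_k=\sum_{j<k}t_j$. In each construction below, the angles and matrices do not depend on $\varepsilon$.

**Lemma 5.2.** *Suppose that $N\le\infty$ such steps satisfy $|\Phi_k|\le1$ and $\|y_k\|\le6\|p_k\|$ throughout, and that $\varepsilon^2T_N\le A_0$. Then Algorithm 2.1, with the given matrices, takes exactly these steps on some $f\in\mathcal F(A)$, where $A$ depends only on $A_0$.*

**Proof.** Put $f_0=0$ and $f_{k+1}=f_k+g_k^Tp_k$. Then $|f_k|\le A_0$ and $\|g_k\|\le1$. The first coordinate of $p_k$ is at least $\|p_k\|/2$, so
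$$\ell:=\sum_{i\le k<j}\|p_k\|\le2\|x_j-x_i\|\qquad(i<j).$$
Any two gradients with indices in $[i,j]$ differ by at most $6\ell$. Hence, for all $i,j$,
$$\|g_j-g_i\|\le12\|x_j-x_i\|,\qquad|f_j-f_i-g_i^T(x_j-x_i)|\le24\|x_j-x_i\|^2.$$
If $N=\infty$, the data extend by continuity to $\lim x_k$.

Whitney's extension theorem [16, Chapter VI, Theorem 4] states that bounded values and gradients on a closed set, satisfying two such inequalities, are those of a function in $\mathcal F(A)$, with $A$ depending only on the bounds. For this function, $F_k-f_{k+1}\ge-g_k^Tp_k\ge-\psi_k(p_k)$. Thus every first trial step is accepted. □

### 5.2. Sharpness of the growth condition

**Theorem 5.1.** *There is an absolute constant $A$ with the following property. Let $1\le\Gamma_0\le\Gamma_1\le\cdots$, and let $N\le\infty$ satisfy $S=\sum_{k<N}\Gamma_k^{-3/5}<\infty$. Then some $f\in\mathcal F(A)$ admits a run with $d_k=-g_k$ such that, for all $k<N$,*
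$$B_k\succ0,\quad B_{k+1}p_k=y_k,\quad\|B_k\|\le\Gamma_k,\quad q_k\ge\frac1A,\quad\|g_k\|^2\ge\frac1{A(1+S)}.$$

**Proof.** Define the nonincreasing sequence
$$\theta_{k+1}=\max\{\theta_k-\tfrac12\theta_k^3,\ \theta_0\Gamma_{k+1}^{-1/5}\}.$$
For each $k$, either $\theta_k^3=2(\theta_k-\theta_{k+1})$ or $\theta_k\le2\theta_{k+1}\le\Gamma_k^{-1/5}$. Hence $\sum_{k<N}\theta_k^3\le1+S$.

Start with $a_0=1$ and $c_0=0$. If $s_k\Phi_k<1/2$, make an ordinary step with $t_k=\theta_k^3$. Otherwise make a reversal with $t_k=\theta_k$. The entry $b_k$ is chosen to give this value of $t_k$. The entries $a_{k+1},c_{k+1}$ are the two coefficients in (23), so the secant equation holds.

We check by induction that $-3\le c\le0$ and $\theta^3/3\le a\le1$, that $a\ge\theta/3$ except just after a reversal, and that reversals are never consecutive. These properties and $b=(1+O(\theta))/(t\theta^2)$ give $ab\ge\theta^{-2}/4>c^2$ for both kinds of step. Thus $B\succ0$, and Lemma 5.1 applies and gives $\delta>0$. Put $\chi=\theta_+-\theta+\delta$.

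- At an ordinary step, $\delta=\theta^3+O(\theta^4)$, so $\chi/\theta^3$ lies within $O(\theta)$ of $[1/2,1]$. By (23), $a_+=(1+O(\theta))\chi/\theta^2$ and $c_+=-(1+O(\theta))\chi/\theta^3$.
- At a reversal, $\chi/\theta^3$ lies within $O(\theta)$ of $[1/2,4]$. By (23), $a_+=(1+O(\theta))\chi$ and $c_+=-2+O(\theta)$. Also $s_+\Phi_+\le-1/2$, so the next step is ordinary.

This completes the induction. It also shows that $|\Phi_k|\le1$ and $\|y_k\|\le6\|p_k\|$.

Each reversal is preceded by its own run of ordinary steps with $\sum\delta_k\ge1/2$, hence with $\sum t_k\ge1/4\ge\theta_0$. Therefore $T_N\le2(1+S)$, and Lemma 5.2 applies with $\varepsilon^2=1/(1+S)$.

Finally, $q_k=1/t_k\ge1$ and $\|B_k\|\le2\theta_k^{-5}\le2\theta_0^{-5}\Gamma_k$. Multiplying $f$ and every $B_k$ by $\theta_0^5/2$ leaves the iterates unchanged and gives the stated bounds. □

Take $N=\infty$ and compare with Theorem 3.1(b). For nondecreasing $\Gamma_k\ge1$ and $d_k=-g_k$, the bound $\|B_k\|\le\Gamma_k$ guarantees $\liminf_k\|g_k\|=0$ under (A1)–(A3) if and only if $\sum_k\Gamma_k^{-3/5}=\infty$. Finite $N$ shows that the steepest descent bounds in Theorem 4.1 are sharp.

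### 5.3. Sharpness for BFGS and DFP

**Theorem 5.2.** *Let $d_k=-g_k$ and use the shift (10). For each of the following updates, there are a matrix $B_0\succ0$ and an absolute constant $A$ such that, for every $N\ge1$, some $f\in\mathcal F(A)$ gives $q_k\ge1$ and the stated behaviour for all $k<N$.*

*(a) For BFGS, $\|g_k\|=N^{-1/3}$.*

*(b) For DFP, $\|g_k\|^2=1/\log(N+2)$ and $k^{5/3}/A\le\|B_k\|\le A(k+1)^{5/3}$.*

**Proof.** In both constructions $a_0=1$, and the first coefficient in (23) is $O(\theta)$. By (10) and $B_+p=v$, we then have $a_+=1$, while $c_+$ is the second coefficient in (23). The updates preserve positive definiteness.

*(a)* Take $b_0=\theta_0^{-3}$ and $c_0=-2$. Make every step a reversal, with $\theta_+=b^{-1/3}$. Suppose inductively that $|c|\le3$ and $\theta^{-3}\le b\le\theta^{-3}+4$. Then $t=\theta+O(\theta^2)$ and $\theta-O(\theta^4)\le\theta_+\le\theta$. By (22) and (23),
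$$a'=1+O(\theta^3),\qquad c'=1+O(\theta),\qquad c_+=-2+O(\theta).$$
Taking traces in the BFGS formula gives
$$b_+=b-(a'+c'^2/a')+(1+c_+^2)=b+3+O(\theta).$$
Thus $b+2\le b_+\le b+4$, which closes the induction.

It follows that $\theta_k^{-3}\ge\theta_0^{-3}+2(k-1)$. Hence $T_N\le3N^{2/3}$ and $\sum_k\theta_k^4=O(\theta_0)$. By (21), $\delta_k=3\theta_k^3+O(\theta_k^4)$. The signs $s_k$ alternate and $\theta_k$ is nonincreasing, so $|\Phi_k|\le3\theta_0^3+O(\theta_0)\le1$. Apply Lemma 5.2 with $\varepsilon=N^{-1/3}$.

*(b)* Put $\Lambda=b\theta^5$, and start with $c_0=0$ and $\Lambda_0=1$. Use the following rules.

1. If $s\Phi<1/2$, make an ordinary step. Take $\theta_+=\theta+t/4$ if $\Lambda<1$, and $\theta_+=\theta-t/4$ otherwise.
2. If $s\Phi\ge1/2$ and $t<\theta/2$, make an ordinary step with $\theta_+=\theta-t/4$.
3. If $s\Phi\ge1/2$ and $t\ge\theta/2$, make a reversal with $\theta_+=\theta+t/4$.

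We prove by induction that
$$t\le\theta,\qquad\Lambda\le2,\qquad-5\le c\le\tfrac13,\qquad b\ge b_0/2. \tag{24}$$
These bounds imply $\theta,\theta_+\le2\theta_0$. By (21), they also imply $\theta^3=\Lambda t(1+O(\theta))$ and $0<\delta=(\Lambda+O(\theta))t\le3t$.

By (23), an ordinary step with $\theta_+=\theta\pm t/4$ has $c_+=-(\Lambda\pm\frac14)+O(\theta)$. A reversal has $-5\le c_+<0$. So the bound on $c$ persists, and $\|y\|\le6\|p\|$.

Write $v/\|p\|=w_++\tilde c\,u'$, where $\tilde c=c_+$ at an ordinary step and $\tilde c=-c_+$ at a reversal. The DFP update preserves the quadratic form on $v^\perp$. Evaluating it at $u'-\tilde c\,w_+$, and using $u'^TBu'=1+b-a'$, gives
$$b_+=b+1-a'-2\tilde c\,c'+\tilde c^{\,2}(1+a').$$
By (21) and (22),
$$b_+/b=1-2\tilde c\,\Lambda t+O(\theta t). \tag{25}$$
In particular $b_+/b=1+O(t)$. If $\Lambda\ge3/4$, the step is ordinary and $\log(b_+/b)\ge t/2$.

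Next, $\theta_+/t_+=(\theta/t)(\theta_+/\theta)^3(1+O(\theta))$. If $t<\theta/2$, then $\theta_+\ge7\theta/8$. If $t\ge\theta/2$, then $\Lambda=O(\theta^2)$, and the rules give $\theta_+\ge9\theta/8$. In both cases $t_+\le\theta_+$.

The relative change of $\theta$ is $\pm t/(4\theta)$, which dominates that of $b$. So $\Lambda$ moves in the same direction as $\theta$, and it increases only when $\Lambda<1$. If $\Lambda\le1/2$, then $\Lambda_+\le\frac12(5/4)^5(1+O(\theta))<2$. If $\Lambda>1/2$, then $\Lambda_+=\Lambda+O(\theta^2)$. Thus $\Lambda_+\le2$, and rule 1 also preserves the inequality $\Lambda\ge3/4$.

It remains to bound $b$ from below. Call a *passage* a maximal block of steps under rule 2, together with the following reversal and the subsequent steps until $\Lambda\ge3/4$ holds again. Outside passages, $\Lambda\ge3/4$. Within a passage, $\theta$ first decreases and then increases, by $t/4$ at each step. Hence $\sum t\le16\theta_0$ over a passage, and $w$ turns by at most $48\theta_0$. This gives $|\Phi|\le1$.

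Between two passages, $w$ turns by at least $1/2$, so $\sum t\ge1/6$ there. Passages therefore contribute at most $16\theta_0(1+6(T_k-T_j))$ to $T_k-T_j$. For small $\theta_0$, (25) yields
$$\log(b_k/b_j)\ge\tfrac13(T_k-T_j)-\tfrac12\qquad(j\le k). \tag{26}$$
This uses (24) only at indices below $k$. With $j=0$ it gives $b_k\ge b_0/2$, and the induction is complete.

Let $C$ now denote absolute constants. By (21), (25) and $\Lambda\le2$,
$$b_+\le b+C(b\theta^3+1+\theta bt).$$
The formula preceding (25) gives the more precise bound $b_+\le b+C(c'+1)\le b+Cb^{2/5}$. Hence $b_k\le C(k+1)^{5/3}$, and (26) gives $T_N\le C\log(N+2)$. Lemma 5.2 therefore applies with $\varepsilon^2=1/\log(N+2)$.

Finally, (21) and $\Lambda\le2$ give $1\le Ct_jb_j^{3/5}$. By (26),
$$k\le Cb_k^{3/5}\sum_{j<k}t_je^{-(T_k-T_j)/5}\le5Cb_k^{3/5}.$$
Since $b_k\le\|B_k\|\le b_k+1$, the proof is complete. □

## 6. Concluding remarks

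The adaptive radius and the secant equation interact in a way that norm bounds alone do not detect. The secant equation makes $\|B_kp_k\|$ contract, up to errors of the order of the step lengths. For $d_k=-g_k$, a small value of $\|B_kp_k\|$ in turn forces a long step. This moves the critical growth of the matrices to $k^{5/3}$. By Theorem 5.2(b), shifted DFP matrices attain that growth over arbitrarily long runs with uniformly bounded problem data.

The proofs use exact solutions of (6) and the lower bound on $B_k$. They do not cover steps that give only a fraction of the Cauchy decrease. The examples have Lipschitz gradients, and we make no claim of sharpness for convex or smoother functions. As in [15], the conclusion for general directions concerns $\tau_k$; our corresponding statement about $\|g_k\|$ uses an angle condition.
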